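\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\until}{\,\mathcal{U}\,}
\newcommand{\release}{\,\mathcal{R}\,}
\newcommand{\mg}{\mathrm{mg}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\lin}{\ell_{\mathrm{in}}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\begin{document}

\title{Positivity of Timing Margins is Decidable for\\ Timed Automata against TPTL and First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The transference theorem of Deshmukh, Majumdar and Prabhu carries a timed specification from a model to all implementations close to it in the Skorokhod metric, provided that the model satisfies the specification with its timing constraints tightened by some $\delta>0$. We show that for timed automata this hypothesis can be decided. For the logic TPTL, with freeze quantifiers and rational difference constraints, the existence of such a $\delta$ is EXPSPACE-complete. For the first-order logic of order and difference constraints it is decidable. The results hold for finitely variable traces over unbounded dense time, with no restriction on punctuality, on the number of variables, or on the rate of events. In this setting ordinary model checking is undecidable, and we show that it is also undecidable whether the timing margin is non-negative. The proof represents arbitrarily precise counterexamples by flows through a layered network of polynomial width.
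\end{abstract}

\section{Introduction}

A verified model is useful to the extent that its properties hold of the systems built from it. Deshmukh, Majumdar and Prabhu~\cite{DMP} proposed to measure the gap between the two in the Skorokhod metric, and proved a \emph{transference theorem}: a formula true of one trace is true of every nearby trace once its constraints are relaxed. The theorem covers the dense-time logic TPTL, whose freeze quantifiers relate the times of arbitrarily many events.

To conclude in this way that an implementation meets a requirement $\varphi$, one needs two facts. The implementation must be close to the model, and the model must satisfy $\varphi$ with room to spare. Conformance testing, the subject of~\cite{DMP}, addresses the first. We address the second. Let $\varphi^{-\delta}$ be $\varphi$ with every timing constraint tightened by $\delta$.
\begin{quote}
Given a timed automaton $\A$ and a formula $\varphi$, is there a $\delta>0$ such that all traces of $\A$ satisfy $\varphi^{-\delta}$?
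\end{quote}

There are good reasons to expect undecidability. For each fixed rational $\delta$ the question is dense-time TPTL model checking, which is undecidable~\cite{AH94}. Reading real-time formalisms up to small perturbations of each trace does not restore decidability~\cite{HR00}. Moreover, as $\delta$ tends to $0$, the counterexamples to $\varphi^{-\delta}$ may need both more time and more events per time unit. They thus resemble grids growing in two dimensions, which is the usual source of undecidability in real-time logic.

\head{Decidability.}
We prove that the question is EXPSPACE-complete for TPTL with rational difference constraints (Theorem~\ref{thm:main}). This is the complexity of the same logic over \emph{discrete} time~\cite{AH94}. The question remains decidable for first-order logic with order and difference constraints, and hence for TPTL and MTL with past operators. When the answer is yes, a Skorokhod tolerance for implementations can be computed. The result extends to automata in which any chosen guards are enlarged by $\delta$, and to $\reals^n$-valued traces that move freely, with jumps, in compact semialgebraic sets attached to the automaton.

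\head{Sharpness.}
Call the supremum of the real $\delta$ for which $\A$ satisfies $\varphi^{-\delta}$ the \emph{margin}. Whether the margin is $>0$ is decidable, but whether it is $\geq 0$ is not. It is undecidable whether $\varphi$ itself holds on some Skorokhod neighbourhood of the traces of $\A$. Positivity also becomes undecidable if propositions can be quantified (Theorem~\ref{thm:limits}). So decidability depends on the syntactic treatment of perturbations used in the transference theorem.

\head{Method.}
We view a dense-time run as the average of many integer-time runs along the same path. Ramsey's theorem finds, in a sufficiently precise counterexample, thin strips that can be repeated in many consecutive time units at once without the formula noticing. We show that linearly many strips per time unit suffice, and that almost all passage of time can be moved into them. This removes one dimension of the grid. What remains is to route time slowly from strip to strip while obeying the exact guards of $\A$, and this is a flow problem. Proofs are in the Appendix.

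\head{Related Work.}
Known decidable cases of dense-time model checking restrict the logic or the traces. MITL excludes punctual intervals~\cite{AFH96}, and decidable fragments of TPTL limit the variables or the shape of the intervals~\cite{KMMP21,KMMP23}. MTL is decidable on finite timed words in the pointwise semantics~\cite{OW07}, and first-order logic is decidable over bounded time~\cite{ORW09}. Recent work on robust STL model checking fixes both a horizon and a threshold~\cite{YLB26}.

Digitization~\cite{HMP92}, which we use, solves gap versions of timed problems; see~\cite{FH05,CIM14} for results of this kind on the duration calculus and on distances between timed automata. Refining the grid will eventually confirm a positive margin, but gives no point at which to stop when the margin is $0$.

Closest to our question is robustness under infinitesimal enlargement of guards, begun by Puri~\cite{Puri00,DDMR08}. It is decidable for $\omega$-regular properties~\cite{BMS11} and for the fragment coFlat-MTL~\cite{BMR08}. There all guards are perturbed and the formula is exact. Here the formula is perturbed and each guard may be perturbed or exact, and we obtain all of TPTL. We know of no earlier decision procedure for positive margins of full TPTL over unbounded dense time.

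Our last step borrows an idea of Colcombet, Fijalkow and Ohlmann~\cite{CFO}, who solve the sequential flow problem by max-flow min-cut duality and limitedness of distance automata; see also~\cite{GMT25}. Limitedness was applied to the sampling of timed automata in~\cite{AKY10}. Our lower bounds interleave events in the manner of~\cite{HR00}.

\section{Preliminaries}

\noindent\textbf{Traces.}
A \emph{trace} over a finite set $P$ of propositions is a map $\pi:\reals_+\to 2^P$ with finitely many discontinuities in each bounded interval. A \emph{retiming} is an increasing bijection $r$ of $\reals_+$. The \emph{Skorokhod distance} between $\pi$ and $\pi'$ is the infimum of $\sup_t|r(t)-t|$ over retimings with $\pi=\pi'\circ r$.

\head{Systems.}
A \emph{timed automaton}~\cite{AD94} $\A$ has finitely many locations, clocks and transitions. A transition has a source, a target, a set of clocks to reset, and a guard. The guard is a conjunction of comparisons of a clock with a rational constant. Some transitions are accepting. Locations and transitions are labelled by subsets of $P$. No transition enters the initial location $\lin$, and those leaving it have no guard and reset all clocks.

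A \emph{path} is an infinite sequence $e_0e_1\dots$ of consecutive transitions from $\lin$. It is \emph{accepting} if it has infinitely many accepting transitions. A \emph{run} along it is an unbounded sequence $t_0<t_1<\dots$ satisfying the guards, where a clock last reset by $e_j$, $j<i$, has value $t_i-t_j$ at $e_i$. The trace of the run carries the label of $e_i$ at $t_i$ and the label of the target of $e_i$ on $(t_i,t_{i+1})$; we identify it with its shift starting at $0$. The traces of runs along accepting paths form the set $L(\A)$. A \emph{weak run} is an unbounded non-decreasing sequence satisfying the guards with strict inequalities made non-strict.

\head{Logics.}
Formulae are in negation normal form. A \emph{metric atom} is $x-y\leq c$ or $x-y<c$, where $c$ is a rational of either sign. The logic \emph{FO} is built by $\wedge,\vee,\exists,\forall$ from metric atoms and the atoms $p(x)$, $\neg p(x)$, $x<y$, $x\leq y$. Variables range over $\reals_+$. The order atoms do not count as metric atoms. The logic \emph{TPTL} is given by
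\[
\varphi ::= \mathsf{true}\mid\mathsf{false}\mid p\mid\neg p\mid x-y\leq c\mid x-y<c\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\until\varphi\mid\varphi\release\varphi\mid x.\varphi .
\]
The quantifier $x.$ stores the present time in $x$. The formula $\varphi_1\until\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $t'>t$ and $\varphi_1$ holds on $(t,t')$, and $\release$ is its dual. Closed formulae are evaluated at time $0$. This logic contains the logic TLTL of~\cite{DMP} with difference constraints; we do not treat the non-linear timing constraints also allowed there. Size counts distinct subformulae, with constants in binary. A closed TPTL formula translates into an FO sentence of linear quantifier rank.

We write $\neg\varphi$ for the normal form of the negation, using that $x-y\leq c$ and $y-x<-c$ are complementary. We write $\A\models\varphi$ if all traces in $L(\A)$ satisfy $\varphi$. Finite traces are covered by prolonging them with a fresh proposition and relativizing the formula.

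\begin{definition}[Margin]
For real $\delta$, let $\varphi^{\delta}$ be $\varphi$ with $\delta$ added to the constant of every metric atom. The \emph{margin} of $\A$ for a closed formula $\varphi$ is
\[
\mg(\A,\varphi)=\sup\{\delta\in\reals\mid\A\models\varphi^{-\delta}\}\in[-\infty,+\infty].
\]
\end{definition}

All atoms occur positively, so a formula stays true when its atoms become true more often. We call this \emph{monotonicity}. Note also that $\neg(\varphi^{-\delta})=(\neg\varphi)^{\delta}$.

\begin{theorem}[Transference~\cite{DMP}]\label{thm:transfer}
If $\pi\models\varphi^{-2\delta}$ and $\pi'$ is at Skorokhod distance less than $\delta$ from $\pi$, then $\pi'\models\varphi$.\qed
\end{theorem}
This is proved in~\cite{DMP} for finite traces and temporal formulae. The same reason applies here: a retiming is an isomorphism of labelled orders, and if it moves points by less than $\delta$, it changes differences by less than $2\delta$.

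\section{Margin based Model Checking}

\begin{theorem}[Deciding Margins]\label{thm:main}
Given a timed automaton $\A$, a closed formula $\varphi$ and a rational $\rho$, the problem whether $\mg(\A,\varphi)>\rho$ is
\begin{enumerate}
\item decidable for FO; and
\item EXPSPACE-complete for TPTL, with hardness already for $\rho=0$.\qed
\end{enumerate}
\end{theorem}

If the margin is positive, trying $\rho=1,\frac12,\frac14,\dots$ finds a positive $\rho$ below it. By Theorem~\ref{thm:transfer}, every trace at distance less than $\rho/2$ from $L(\A)$ then satisfies $\varphi$.

\begin{example}[Drift]
Let $\A$ emit events $a,b,a,b,\dots$ at arbitrary times. Let $\varphi$ say: if the $a$'s and the $b$'s both have period exactly $1$, and the first $b$ is at most $\frac14$ after the first $a$, then every $b$ is less than $\frac12$ after the preceding $a$. Then $\A\models\varphi$, apparently with room to spare. But tightening $\varphi$ loosens its premise, and the $b$'s can drift by $\delta$ per period. The margin is $0$, although a violation of $\varphi^{-\delta}$ takes time $\Omega(1/\delta)$ to appear. If $\A$ enforces the periods with its clocks, the margin is $\frac18$. A decision procedure must therefore keep the exact constraints of $\A$ apart from the perturbed constraints of $\varphi$.\qed
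\end{example}

Put $\psi=\neg(\varphi^{-\rho})$. Then $\mg(\A,\varphi)>\rho$ \emph{fails} exactly when
\begin{equation}\label{eq:limit}
\text{for every }\delta>0\text{, some trace in }L(\A)\text{ satisfies }\psi^{\delta}.
\end{equation}
We decide~\eqref{eq:limit}. After rescaling time, all constants in $\A$ and $\psi$ are integers of absolute value at most $M$, where $M\geq1$.

\begin{lemma}[Normal Form]\label{lem:normal}
Without changing $L(\A)$, we may assume the following.
\begin{description}
\item[(N1)] For every $n\geq1$, each trace in $L(\A)$ comes from a run along an accepting path with a transition at every time $t_0+i/n$, $i\in\mathbb N$.
\item[(N2)] If a path has a weak run $(t_i)$, then for every $\varepsilon>0$ it has a run $(t'_i)$ with $|t_i'-t_i|\leq\varepsilon$ for all $i$.
\end{description}
This adds two clocks, and multiplies the size of $\A$ by a factor singly exponential in the number of clocks and $\log M$.\qed
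\end{lemma}

From now on $\A$ is in this form and has $k$ clocks, and $q$ is the quantifier rank of $\psi$ as an FO sentence. We set
\[
B=3(2k+1),\qquad W=(k+1)^2(B+1),\qquad N_0=2^{q+1}.
\]

\section{Blueprints of Counterexamples}

We first interpret $\psi$ on objects that carry no timestamps. We then describe when such an object can be timed with small error, and finally show that the resulting condition is decidable.

\subsection{Layouts}

\begin{definition}[Layout]
A \emph{layout} is an infinite sequence of \emph{rows}, numbered from $0$. A row is a finite sequence of \emph{items}, each of which is a transition or a cell. A \emph{cell} has a name in $\{1,\dots,B\}$ and is a non-empty finite sequence of \emph{bricks}. A brick is a finite word of transitions. A \emph{bundle} is a maximal sequence of equally named cells in consecutive rows. We require that
\begin{itemize}
\item the cells of a row have distinct names;
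\item the cells of a bundle have the same number of bricks;
\item row $0$ contains no transition, inside or outside its cells;
\item every other row contains a cell, and has no empty brick.
\end{itemize}
The $j$-th bricks of the cells of a bundle form its $j$-th \emph{column}.\qed
\end{definition}

A row stands for one time unit, and a column for a short interval that recurs with period $1$.

List all occurrences of transitions in a layout $\Lambda$ as $e_0,e_1,\dots$, and let $e_i$ \emph{own} the points of $[i,i+1)$. Label the point $i$ as $e_i$, and the points of $(i,i+1)$ as the target of $e_i$. This turns $\Lambda$, and likewise each brick, into a labelled linear order. A point lies in, before or after a row, cell or brick if its owner does.

\begin{definition}[Layout Semantics]
For an integer $c$, a pair of points $(x,y)$ is \emph{$c$-separated} if
\begin{description}
\item[(S1)] $\row(x)-\row(y)\geq c+2$, or
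\item[(S2)] for some $r$, one column has a brick in row $r$ that is after $y$, and a brick in row $r+c$ that is before $x$.
\end{description}
We write $\Lambda\Vdash\psi$ if $\psi$ holds in the labelled order of $\Lambda$ when both $x-y\leq c$ and $x-y<c$ are read as ``$(x,y)$ is not $c$-separated''.\qed
\end{definition}

So a constraint is deemed true unless the layout contains evidence against it.

Let $\equiv_q$ be agreement on first-order sentences of rank at most $q$ over order and labels. We use these standard facts~\cite{Libkin}: $\equiv_q$ is characterized by the $q$-round Ehrenfeucht--Fra\"iss\'e game; it has finite index for a finite set of labels; it is a congruence for concatenation; and $a^N\equiv_q a^{N'}$ whenever $N,N'\geq2^q$. The \emph{type} of a column is the sequence of the $\equiv_q$-classes of its bricks. The \emph{word} of a bundle lists the types of its columns from left to right.

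\begin{lemma}[Replacement]\label{lem:replace}
Let two layouts differ only in the sequences of bricks inside their cells. If the words of corresponding bundles are $\equiv_{q+1}$-equivalent, then both layouts satisfy $\psi$ or neither does.\qed
\end{lemma}

\subsection{Tokens and Flexibility}

A \emph{configuration} is a location together with a vector in $\{0,\dots,M+1\}^k$ of clock values. A transition acts on configurations as a partial map, with its guard made non-strict. The symbol $\tick$ adds $1$ to every clock whose value is at most $M$. We write $f_u$ for the partial map of a word $u$. Consider a word with infinitely many transitions and ticks. It can be executed from $\lin$ if and only if its transitions form a path, and timing each of them by the number of earlier ticks gives a weak run.

\begin{definition}[Blueprint]
A \emph{blueprint} $\beta$ is a layout in which each cell is a single brick $u$ with $f_{uu}=f_u$, together with a list $K_r$ of at most $k+1$ configurations for each row $r$. The configurations in $K_0$ have location $\lin$. The layout $\beta[N]$ has, in each cell, $N$ bricks equal to the original one. The blueprint is \emph{valid} if it contains infinitely many accepting transitions and $\beta[N_0]\Vdash\psi$.\qed
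\end{definition}

By Lemma~\ref{lem:replace}, a valid blueprint has $\beta[N]\Vdash\psi$ for all $N\geq N_0$.

\begin{definition}[Tokens]
A \emph{site} of a row of a blueprint is one of its cells, or a \emph{gap} before, between or after its items. The \emph{execution} of the row at a site is its word of transitions, with $\tick$ inserted at the gap, or with the word $u$ of the cell replaced by $u\,\tick\,u$. A \emph{token} chooses for each $r$ a site $\sigma_r$ of row $r$ and a configuration $\kappa_r\in K_r$, so that the execution of row $r$ at $\sigma_r$ maps $\kappa_r$ to $\kappa_{r+1}$. It is \emph{steady at $r$} if $\sigma_r$ and $\sigma_{r+1}$ are cells of the same bundle.

The blueprint is \emph{$m$-flexible} if for every $X\subseteq\mathbb N$ with $|X|\leq m$, some token is steady at all $r\in X$.\qed
\end{definition}

The next theorem is the centre of the proof. Its point is that the number $B$ of cells per row does not depend on $m$ or on $\delta$.

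\begin{theorem}[Characterization by Blueprints]\label{thm:blueprint}
Condition~\eqref{eq:limit} holds if and only if for every $m$ there is a valid $m$-flexible blueprint.\qed
\end{theorem}

\subsection{Deciding Unbounded Flexibility}

Let $V$ be the set of the $W$ triples $(i,b,i')$ with $1\leq i,i'\leq k+1$ and $0\leq b\leq B$. There is an \emph{edge} from $(i,b,i')$ to each $(i',b',i'')$. It is \emph{steady} if $b=b'\neq0$. A \emph{network} is a sequence $V_0V_1\dots$ of subsets of $V$, viewed as a layered graph with these edges between consecutive layers.

In the network of a blueprint, $(i,b,i')\in V_r$ if the execution of row $r$ at the cell named $b$ (at some gap, if $b=0$) maps the $i$-th entry of $K_r$ to the $i'$-th entry of $K_{r+1}$. Every token gives an infinite path from layer $0$, every such path comes from a token, and the two notions of steadiness agree. Hence $m$-flexibility is a property of the network.

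A B\"uchi automaton has \emph{description size} $S$ if its states are bit strings of length $S$, and its initial states, accepting states and transitions are recognized by given Turing machines of size at most $S$ working in space $S$.

\begin{lemma}[Regularity]\label{lem:regular}
One can compute a B\"uchi automaton accepting exactly the networks of valid blueprints. If $\psi$ is in TPTL, its description size is at most $\mathrm{poly}(|\A|)\cdot2^{\mathrm{poly}(k,|\psi|,\log M)}$, and it is computed within such a space bound.\qed
\end{lemma}

\begin{lemma}[Unboundedness]\label{lem:limited}
Given a B\"uchi automaton of description size $S$ over the alphabet $2^V$, one can decide in space polynomial in $S$ and $2^W$ whether for every $m$ it accepts an $m$-flexible network.\qed
\end{lemma}

Since $W$ is polynomial in $k$, Theorem~\ref{thm:blueprint} and Lemmas~\ref{lem:normal}, \ref{lem:regular} and~\ref{lem:limited} give both upper bounds of Theorem~\ref{thm:main}. For TPTL, the space used is only polynomial in the number of locations and transitions.

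\section{Extensions and Limits}

\noindent\textbf{Imprecise Guards.}
Mark any subset of the inequalities in the guards of $\A$. Let $\A_\delta$ be $\A$ with each marked inequality loosened by $\delta$.

\begin{corollary}\label{cor:guards}
Whether $\A_\delta\models\varphi^{-\delta}$ for some $\delta>0$ is decidable for FO, and EXPSPACE-complete for TPTL.\qed
\end{corollary}

\head{$\reals^n$-valued Signals.}
Now label locations and transitions by non-empty compact subsets of $\reals^n$, given by polynomial inequalities with rational coefficients and exponents in unary. A trace of a run is any piecewise affine map whose value always lies in the current label. It has finitely many pieces in each bounded interval, and may jump. Propositions are replaced by \emph{value atoms} $g\leq0$ and $g<0$, where $g$ is such a polynomial in the value of the trace. In $\varphi^\delta$ they become $g\leq\delta$ and $g<\delta$. The margin now measures time and value together, as the Skorokhod metric on these traces does.

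\begin{corollary}\label{cor:signals}
For these systems, whether $\mg(\A,\varphi)>0$ is decidable for FO, and is in EXPSPACE for TPTL.\qed
\end{corollary}

\head{Undecidable Variants.}
We return to propositional traces.

\begin{theorem}[Limits]\label{thm:limits}
For timed automata $\A$ and closed TPTL formulae $\varphi$, it is undecidable
\begin{enumerate}
\item whether $\mg(\A,\varphi)\geq0$;
\item whether, for some $\delta>0$, all traces within Skorokhod distance $\delta$ of $L(\A)$ satisfy $\varphi$;
\item whether $\mg(\A,\exists p_1\dots\exists p_l\,\varphi)>0$, where the propositions $p_i$ range over finitely variable signals.\qed
\end{enumerate}
\end{theorem}

\section{Conclusion}

Transference asks that a model satisfy its specification with a positive margin. For timed automata and difference constraints, this requirement turns an undecidable model checking problem into a decidable one, and for TPTL it costs no more than working in discrete time. We have not shown that a finite margin must be rational, and we have not treated non-linear timing constraints. Our lower bound on a positive margin is found by search, so a good a priori bound would be useful in practice.

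\section*{Appendix}

\subsection*{A. Blueprint Formalism and Proofs}

\head{Proof of Lemma~\ref{lem:normal}.}
Give every location other than $\lin$ a non-accepting loop with the label of that location, no guard and no reset. Such loops can be inserted at any locally finite set of times without changing the trace. This gives (N1).

Add a clock that all transitions reset and all non-initial transitions require to be positive. Add a further clock $z$, and split each non-initial transition in two: one copy requires $z<1$, and the other requires $z=1$ and resets $z$. Because of the loops, the traces and (N1) are preserved. Finally take the product with the region automaton~\cite{AD94}, keeping the guards. Runs lift to the product and project from it. Since region equivalence is a time-abstract bisimulation, every path of the product has a strictly increasing sequence $(s_i)$ of times satisfying its guards.

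Let the path also have a weak run $(t_i)$, and shift so that $s_0=t_0$. As $(t_i)$ is unbounded, $z$ is reset infinitely often. In both sequences these resets occur at $t_0,t_0+1,t_0+2,\dots$, so $|s_i-t_i|\leq1$. For $0<\varepsilon\leq1$ put $t_i'=(1-\varepsilon)t_i+\varepsilon s_i$. The guards are linear inequalities in the times, so $(t_i')$ satisfies them, including the strict ones. It is strictly increasing and unbounded. This gives (N2).\qed

\head{Proof of Lemma~\ref{lem:replace}.}
We give Duplicator a winning strategy in the $q$-round game on the two labelled orders expanded by the separation relations. For each bundle she maintains a winning play of the $(q+1)$-round game on its two words. For each pair of bricks in the same row and in matched columns, she maintains a winning play of the $q$-round game. The latter is possible because matched columns have the same type.

If Spoiler picks a point outside the cells, she picks the corresponding point of the same item. If he picks a point in a cell, she finds the column from the game on words, and the point from the game on the two bricks. This preserves order, labels, rows and items, and hence also (S1).

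For (S2), fix chosen points $x,y$, a bundle, and rows $r$ and $r+c$ of that bundle. Consider the columns whose brick in row $r$ is after $y$. If $y$ is outside the bundle's cell in row $r$, these are all columns or none, with the same outcome in both layouts. Otherwise they are the columns to the right of that of $y$. The symmetric statement holds for $x$ and row $r+c$. So whether the two sets of columns meet is either the same in both layouts outright, or depends on whether there is a column after a chosen one, before a chosen one, or strictly between two chosen ones. At least one round of the game on words is unused, so these three properties are preserved.\qed

\head{Proof of Theorem~\ref{thm:blueprint}, from counterexamples to blueprints.}
Assume~\eqref{eq:limit} and fix $m\geq1$. Put
\[
G=2km+1,\qquad H=m2^G+1 .
\]
Let $n$ be a multiple of $2G$ that is large enough for Step~3. Take a trace in $L(\A)$ satisfying $\psi^{1/n}$, and a run for it as in (N1), shifted so that $t_0=1$. Row $r$ consists of the transitions taken in $[r,r+1)$. A \emph{phase} is a multiple of $1/n$ in $[0,1)$. Let $u_r(\theta,\theta')$ be the word of transitions taken in $[r+\theta,r+\theta')$.

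\smallskip\noindent\emph{Step 1: integer runs.}
For a phase $\theta$, read each row $r$ as $u_r(0,\theta)\,\tick\,u_r(\theta,1)$. A transition at time $t$ then has $\lfloor t-\theta\rfloor+1$ ticks before it. This rounding preserves non-strict integer bounds on differences, so the word can be executed from $(\lin,0)$. Let $\kappa_r(\theta)$ be the configuration reached just before row $r$.

For $r\leq1$ this does not depend on $\theta$. For $r\geq2$, a clock whose last reset before row $r$ was at time $s$ has value $\min(M+1,\,r-1-\lfloor s-\theta\rfloor)$. This depends only on whether $\theta$ exceeds the fractional part of $s$. Call these at most $k$ fractional parts the \emph{breakpoints} of $r$; rows $0$ and $1$ have none. Then $\kappa_r$ is constant on each interval without breakpoints, and takes at most $k+1$ values. Let $K_r$ list them.

\smallskip\noindent\emph{Step 2: lanes.}
Divide $[0,1)$ into $G$ \emph{slots} $[i/G,(i+1)/G)$. Let $D_r$ be the set of slots containing a breakpoint of $r$. For $j\geq0$, \emph{window} $j$ consists of the rows $jH,\dots,(j+1)H-1$. By the choice of $H$, some set $E_j$ equals $D_r$ for at least $m+1$ rows $r$ of window $j$. Call these rows its \emph{candidates}. Let window $-1$ be empty, and $E_{-1}=\emptyset$.

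For $j\geq-1$, the set $E_j\cup E_{j+1}$ has at most $2k<G$ slots. The other slots therefore form at least one and at most $2k+1$ maximal intervals, the \emph{$j$-lanes}.

\smallskip\noindent\emph{Step 3: one bundle per lane.}
Fix a $j$-lane, and let $I$ be the set of rows in windows $j$ and $j+1$. Take the first slot of the lane, and its left half if $j$ is even, its right half if $j$ is odd. Each half is closed on the left and open on the right, and contains $n/(2G)$ phases. For phases $\theta<\theta'$ in this half, let $z(\theta,\theta')$ list the types of the columns
\[
\big(u_r(\eta,\eta+1/n)\big)_{r\in I},\qquad \eta=\theta,\ \theta+1/n,\ \dots,\ \theta'-1/n .
\]
Colour the pair $\theta<\theta'$ by the $\equiv_{q+1}$-class of $z(\theta,\theta')$ together with the maps $f_{u_r(\theta,\theta')}$, $r\in I$. The number of colours is bounded in terms of $\A$, $q$ and $H$ alone. So for large $n$, Ramsey's theorem gives $\theta_0<\theta_1<\theta_2$ whose three pairs have one colour. Put $u_r'=u_r(\theta_0,\theta_1)$, $u_r=u_r(\theta_1,\theta_2)$ and $z=z(\theta_1,\theta_2)$. Then
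\begin{equation}\label{eq:idem}
zz\equiv_{q+1}z,\qquad f_{u_ru_r}=f_{u_r},\qquad f_{u_r'u_r}=f_{u_r'}\qquad(r\in I).
\end{equation}
Make the factor $u_r$ a cell, for each $r\in I$. Name it by the pair consisting of $j\bmod3$ and the number of the lane.

Different $j$-lanes use different slots. Lanes for $j$ and $j+1$ use opposite halves, and lanes for more distant indices share no row. So the cells of a row are disjoint, and they have distinct names. Two lanes with the same name have a whole window between their rows, so each lane gives exactly one bundle. Every row has a cell, and by (N1) the cells outside row $0$ are non-empty. We have defined a blueprint $\beta$.

\smallskip\noindent\emph{Step 4: validity.}
Let $\Lambda$ be $\beta$ with each cell cut into its bricks of duration $1/n$. Identify its labelled order with that of the trace, so that $e_i$ owns the times in $[t_i,t_{i+1})$. Suppose $(x,y)$ is $c$-separated in $\Lambda$. In case (S1), $x-y>c+1$. In case (S2), $y<r+\eta$ and $x\geq r+c+\eta+1/n$ for some phase $\eta$. In both cases $x-y>c+1/n$. So every metric atom of $\psi^{1/n}$ that is true in the trace gives an atom of $\psi$ that is true in $\Lambda$. By monotonicity, $\Lambda\Vdash\psi$.

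Repeat the sequence of bricks in each cell of $\Lambda$ exactly $N_0$ times. The word $z$ of a bundle becomes $z^{N_0}$. By~\eqref{eq:idem} and Lemma~\ref{lem:replace}, $\psi$ still holds. Now merge each repetition into a single brick. The result is $\beta[N_0]$. Merging creates no new separation, since if a merged column witnesses (S2), so does each of its constituents. Hence $\beta[N_0]\Vdash\psi$. The path is accepting, so $\beta$ is valid.

\smallskip\noindent\emph{Step 5: flexibility.}
Let $|X|\leq m$. In each window $j\geq0$ choose a candidate $r_j$ with $r_j-1\notin X$, and put $r_{-1}=0$. \emph{Stretch} $j$ consists of the rows $r$ with $r_j\leq r<r_{j+1}$. It lies in windows $j$ and $j+1$. At most $m$ stretches meet $X$. As $G>2km$, some slot lies outside $E_j\cup E_{j+1}$ for all these stretches $j$. Let $\theta_*$ be its left end. No cell straddles the end of a slot, so $\theta_*$ determines a gap in every row.

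On a stretch that does not meet $X$, the token uses these gaps and the configurations $\kappa_r(\theta_*)$. On a stretch $j$ that meets $X$, it uses the cells of the $j$-lane containing $\theta_*$, and the configurations $\kappa_r(\theta_1)$, with $\theta_1$ from Step~3 for that lane. The execution at such a cell contains the factor $u'_ru_r\,\tick\,u_r$. By~\eqref{eq:idem} this acts as $u_r'\,\tick\,u_r$, so the execution maps $\kappa_r(\theta_1)$ to $\kappa_{r+1}(\theta_1)$.

The lane contains $\theta_1$ and $\theta_*$, and no breakpoint of $r_j$ or $r_{j+1}$. Thus $\kappa_r(\theta_1)=\kappa_r(\theta_*)$ for $r\in\{r_j,r_{j+1}\}$, and the stretches fit together into a token. If $r\in X$, then $r$ and $r+1$ lie in the same stretch, so the token is steady at $r$.\qed

\head{Proof of Theorem~\ref{thm:blueprint}, from blueprints to counterexamples.}
Let $\beta$ be valid and $m$-flexible, with $m\geq N_0$, and put $n=m+1$. We find a trace in $L(\A)$ satisfying $\psi^\delta$ for all $\delta>C/n$, where
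\[
C_0=(2M+3)W^2+2B,\qquad C=2C_0+2W^2+2 .
\]
As $C$ does not depend on $m$, this proves~\eqref{eq:limit}.

\smallskip\noindent\emph{Step 1: many tokens, few of them unsteady.}
Truncate the network of $\beta$ at any layer. Give steady edges infinite capacity and the other edges capacity $1$. A set of edges of total capacity at most $m$ consists of unsteady edges leaving at most $m$ layers. By flexibility, some path from the first layer to the last avoids it. By the integral max-flow min-cut theorem, there are $n$ such paths, not necessarily distinct, that together use each unsteady edge at most once. K\"onig's lemma gives $n$ infinite paths with this property. We obtain tokens $1,\dots,n$, of which at most $W^2$ are unsteady at any given $r$.

\smallskip\noindent\emph{Step 2: averaging.}
Let $\Lambda=\beta[n+1]$, so that $\Lambda\Vdash\psi$. Token $i$ places one tick in each row of $\Lambda$. If its site is a gap, the tick goes in that gap. If its site is a cell, the tick goes between bricks $i$ and $i+1$. Since $f_{uu}=f_u$, the word $u^{n+1}$ acts as $u$, and $u^i\,\tick\,u^{n+1-i}$ acts as $u\,\tick\,u$. So the transitions of $\Lambda$ form an accepting path, and each token gives a weak run $\nu_i$ along it. Their average $\bar\nu$ is a weak run too. By (N2), the path has a run within $1/n$ of $\bar\nu$. Let $\pi\in L(\A)$ be its trace.

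Identify the labelled orders of $\Lambda$ and $\pi$ as before, and let $\tau(x)$ be the time of the point $x$ in this run. Write $\nu_i(x)$ and $\bar\nu(x)$ for the values at the owner of $x$.

At most $2W^2$ ticks, over all tokens, lie between two consecutive transitions. Indeed, if both transitions are in one cell, there is at most one. Otherwise all these ticks are in gaps of at most two rows, and a token whose site in row $r$ is a gap is unsteady at $r$. Hence
\begin{equation}\label{eq:mesh}
\bar\nu(x)-\frac1n\ \leq\ \tau(x)\ \leq\ \bar\nu(x)+\frac{2W^2+1}{n}.
\end{equation}

\smallskip\noindent\emph{Step 3: the constraints.}
Let $|c|\leq M$, and suppose $(x,y)$ is not $c$-separated. Then $\row(x)-\row(y)\leq c+1$. Since $\nu_i(x)\in\{\row(x),\row(x)+1\}$, and likewise for $y$, every token has $\nu_i(x)-\nu_i(y)\leq c+2$. Call token $i$ a \emph{violator} if $\nu_i(x)-\nu_i(y)\geq c+1$. We claim there are at most $C_0$ violators.

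For a violator $i$ put $r=\nu_i(y)$. Its tick in row $r$ is after $y$. Also $r+c\geq\row(x)-1\geq0$ and $r+c<\nu_i(x)$, so its tick in row $r+c$ exists and is before $x$.

Discard the at most $(2M+3)W^2$ tokens that are unsteady at some index within distance $M+1$ of $\row(y)$. Each remaining violator has its sites in rows $\row(y)$, $r$ and $r+c$ in one bundle. There are at most $B$ possibilities for the bundle and two for $r$. Suppose remaining violators $i<i'$ agree on both, and consider column $i+1$ of the bundle. Its brick in row $r$ follows the tick of $i$, so it is after $y$. Its brick in row $r+c$ precedes the tick of $i'$, so it is before $x$. This is (S2), a contradiction. The claim follows.

Therefore $\bar\nu(x)-\bar\nu(y)\leq c+2C_0/n$, and~\eqref{eq:mesh} gives $\tau(x)-\tau(y)\leq c+C/n$. By monotonicity, $\Lambda\Vdash\psi$ implies $\pi\models\psi^\delta$ for all $\delta>C/n$.\qed

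\subsection*{B. Details of the Decision Procedure}

\head{Proof of Lemma~\ref{lem:regular}.}
Encode a layout with $N_0$ bricks per cell as an $\omega$-word of transitions and \emph{delimiters}. The delimiters are row ends, and brackets around each brick giving the name of its cell and its column number. A row has at most $2BN_0+1$ delimiters. We first build a B\"uchi automaton $\N_\psi$ that accepts such a code if and only if the layout satisfies $\psi$.

\smallskip\noindent\emph{FO.}
Separation depends only on the owners of the two points, and for fixed $c$ it is first-order definable on the code. A point is an owner together with an offset in $[0,1)$. The \emph{pattern} of a tuple of points is the order type of their offsets together with $0$. For each formula and pattern we construct, by induction, an equivalent first-order formula about the owners. Atoms are determined by the owners and the pattern. An existential quantifier becomes a quantifier over owners and a disjunction over the extensions of the pattern, all of which can be realized by density. Universal quantifiers are dual. B\"uchi's theorem~\cite{Thomas} gives $\N_\psi$.

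\smallskip\noindent\emph{TPTL.}
Condition (S2) implies $\row(y)\leq r\leq\row(x)-c$. So the row difference decides $c$-separation unless it equals $c$ or $c+1$. In those cases the rows $r$ and $r+c$ are within distance $1$ of $\row(y)$ and $\row(x)$ respectively.

The \emph{context} of a position is the sequence of delimiters in the rows within distance $M+2$ of it, with the present place marked. Contexts have exponential length. The automaton guesses them and checks the guesses as it reads.

Consider an assignment of variables to points no later than the present one. Its \emph{profile} records the truth value of each metric atom of $\psi$ whose variables are assigned. For each variable at most $M+1$ rows back, it also records how many rows back it is and how many delimiters precede it in its row. The other variables are recorded as old. There are exponentially many profiles. By the observation on (S2), the profile and the context determine the new profile when a variable is frozen or the position advances.

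Call the sets $\{i\}$ and $(i,i+1)$ \emph{pieces}. By induction, the truth of a subformula at a point depends only on its piece and the profile. For $\chi=\chi_1\until\chi_2$, it is the least solution of these rules:
\begin{itemize}
\item $\chi$ holds at $\{i\}$ iff it holds on $(i,i+1)$;
\item $\chi$ holds on $(i,i+1)$ iff $\chi_1$ holds there, and either $\chi_2$ holds there or $\chi_2\vee(\chi_1\wedge\chi)$ holds at $\{i+1\}$.
\end{itemize}
For $\release$ it is the greatest solution of the dual rules. We obtain an alternating B\"uchi automaton on codes annotated with contexts. Its states consist of a subformula, a profile and the kind of piece, and a branch is rejecting if it stays in one until formula forever. It has exponentially many states. The construction of Miyano and Hayashi~\cite{MH84} gives an equivalent nondeterministic automaton whose states are pairs of sets of these states. Together with the context, this gives $\N_\psi$ within the stated description size.

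\smallskip\noindent\emph{From codes to networks.}
Guess a blueprint $\beta$ symbol by symbol, along with its lists $K_r$, and simulate $\N_\psi$ on $\beta[N_0]$. On the word of a cell, run $N_0$ copies of $\N_\psi$ in parallel from guessed states, one per brick. At the end of the cell, check that the runs link up. Also maintain tables of the maps on configurations for the current cell and for the partial executions of the current row. With these, check $f_{uu}=f_u$, compute $V_r$, and compare it with the $r$-th input letter. The syntactic conditions on blueprints need only a bit per name and a few flags.

Guessing one finite row is a single transition of the final automaton. By Savitch's theorem it can be checked in space polynomial in the memory just described. Two more flags record visits to accepting states of $\N_\psi$ and to accepting transitions of $\A$, and the B\"uchi condition requires both infinitely often.\qed

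\head{Proof of Lemma~\ref{lem:limited}.}
A \emph{distance automaton} is a nondeterministic automaton on finite words with transition costs $0$ and $1$. The value of a word is the least cost of an accepting run, or $\infty$ if there is none. The automaton is \emph{limited} if its finite values are bounded. Limitedness is decidable in polynomial space~\cite{Kirsten}.

Let $\N$ be the given automaton. Let $\D$ have the $Q=2^W$ subsets of $V$ as states, with initial state $V$. From $U$, on the letter $V_r$, it moves at cost $0$ to the set of all successors of $U\cap V_r$, or at cost $1$ to the set of its successors along steady edges. By K\"onig's lemma, the run that pays exactly at the indices in $X$ avoids the state $\emptyset$ iff some infinite path is steady on $X$. So a network is $m$-flexible iff no run of cost at most $m$ reaches $\emptyset$. The state $\emptyset$ loops at cost $0$.

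An \emph{$m$-witness} is a triple $(u,v,\F)$ such that
\begin{itemize}
\item $u$ leads in $\N$ from an initial state to an accepting state, and $v$ labels a non-empty cycle on that state;
\item $\F$ is a set of states of $\D$, and $\emptyset\notin\F$;
\item every run of $\D$ of cost at most $m$ on $u$ from the initial state, or on $v$ from a state in $\F$, ends in $\F$.
\end{itemize}
Given an $m$-witness, $uv^\omega$ is accepted by $\N$ and is $m$-flexible.

Conversely, let $\N$ accept a $Qm$-flexible network. These networks form an $\omega$-regular set. A lasso in the product with $\N$ thus gives $u,v$ as in the first item, with $uv^\omega$ being $Qm$-flexible. Let $\F_i$ be the set of states that $\D$ reaches at cost at most $im$ on some $uv^j$, $j\geq0$. The sets $\F_1\subseteq\dots\subseteq\F_{Q+1}$ are non-empty, so $\F_i=\F_{i+1}$ for some $i\leq Q$. Then $(u,v,\F_i)$ is an $m$-witness. It remains to decide whether $m$-witnesses exist for all $m$.

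Encode a triple satisfying the first two items as a finite word. List the letters of $u$ and $v$, interleaved with the states of the lasso and the Turing machine computations that verify it. Repeat the first state of the cycle at each step of $v$. Write the characteristic vector of $\F$ after $u$, and again after $v$. A word fails to be such a code only through a format error, a local error in a computation, or a mismatch between two strings that should be equal. So the non-codes are accepted by a nondeterministic automaton of size polynomial in $S$ and $Q$.

Let the distance automaton $\mathcal E$ accept the non-codes at cost $0$. Let it also simulate $\D$, with its costs, either on $u$ from the initial state or on $v$ from a state of $\F$, and accept if the simulation ends outside $\F$. Its size is polynomial in $S$ and $Q$. A word has value greater than $m$ iff it encodes an $m$-witness. Hence witnesses exist for all $m$ iff $\mathcal E$ rejects some word or is not limited. Both can be tested in space polynomial in the size of $\mathcal E$.\qed

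\subsection*{C. Lower Bounds and Extensions}

\head{Proof of Hardness in Theorem~\ref{thm:main}, and of Theorem~\ref{thm:limits}.}
Let $T$ be a deterministic Turing machine with a one-sided tape. The usual listing of its successive configurations gives, in polynomial time, an alphabet $\Gamma$ containing symbols $\#,s,\flat,h$ and a map $F:\Gamma^3\to\Gamma$ with the following property. For $w\geq4$, the sequence defined by
\begin{equation}\label{eq:tm}
a_0\dots a_w=\#\,s\,\flat^{w-2}\,\#,\qquad a_{i+w+1}=F(a_i,a_{i+1},a_{i+2})\quad(i\geq0)
\end{equation}
contains $h$ iff $T$ halts on the empty tape within $w-1$ tape squares. This is EXPSPACE-complete for given $T$ and binary $w$. It is undecidable whether it holds for some $w$.

Let $\A_*$ generate all traces that carry one symbol of $\Gamma$ at each of an unbounded sequence of times $0=t_0<t_1<\dots$, called \emph{events}, and nothing elsewhere. Let $\A_w$ generate those with $t_i=2i/(2w-1)$. Let $\psi_T$ say:
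\begin{enumerate}
\item[(a)] the symbols begin with a word in $\#\,s\,\flat\,\flat^+\#$, and include $h$;
\item[(b)] the second $\#$ is more than $1$ after the first event, and its predecessor is less than $1$ after the first event;
\item[(c)] for all consecutive events $x,y,z$, with symbols $a,b,d$, there are later consecutive events $x',y',z'$ such that $z'$ carries $F(a,b,d)$ and
\[
x'-x<1<y'-x,\qquad y'-y<1<z'-y .
\]
\end{enumerate}
If $E$ is the disjunction of all symbols, ``$\chi$ at the next event'' is $(\neg E)\until(E\wedge\chi)$. So $\psi_T$ is a TPTL formula of polynomial size.

Take a model of $\psi_T$ in $L(\A_*)$. Let $w$ be the index of the second $\#$, and $g(i)$ the index of the first event after time $t_i+1$. By (b), $g(0)=w$. By (c), $g(i+1)=g(i)+1$, and the event with this index carries $F(a_i,a_{i+1},a_{i+2})$. So the symbols obey~\eqref{eq:tm}, and $T$ halts within $w-1$ squares.

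In a trace of $\A_w$ we have $g(i)=i+w$. Hence $\psi_T$ has a model in $L(\A_w)$ iff $T$ halts within $w-1$ squares. Moreover, every difference of event times in such a trace is at least $1/(2w-1)$ away from $1$. So on $L(\A_w)$ the formulae $\psi_T^\delta$ with $|\delta|<1/(2w-1)$ are all equivalent. Therefore $\mg(\A_w,\neg\psi_T)>0$ iff $T$ does not halt within $w-1$ squares. This proves EXPSPACE-hardness.

The same facts show that three statements are equivalent: $T$ halts; $\psi_T$ has a model in $L(\A_*)$; and $\psi_T^{-\delta}$ has a model in $L(\A_*)$ for some $\delta>0$. The last says that $\mg(\A_*,\neg\psi_T)<0$, which proves part~1 of Theorem~\ref{thm:limits}. The set $L(\A_*)$ is closed under retiming, so for $\A_*$ and $\neg\psi_T$, part~2 asks whether $T$ fails to halt. Finally, $L(\A_*)$ is defined by a formula $\chi$ without metric atoms. For any automaton with a non-empty language, $\exists\Gamma\,(\chi\wedge\psi_T)$ has positive margin iff $T$ halts. This proves part~3.\qed

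\head{Proof of Corollary~\ref{cor:guards}.}
Delete the marked inequalities, and add to the label of each transition $e$ a fresh proposition $p_e$. Call the result $\A'$. For a clock $z$, let $R_z$ be the disjunction of the $p_e$ such that $e$ resets $z$. Let $\gamma_{e,z}$ be the conjunction of the marked inequalities of $e$ on $z$, with $y-x$ in place of $z$. Let $\gamma$ say that at all times, including $0$, and for all $z$,
\[
R_z\ \rightarrow\ x.\Big(R_z\release\bigwedge\nolimits_e\big(p_e\rightarrow y.\gamma_{e,z}\big)\Big).
\]
This checks every transition after a reset of $z$, up to and including the next reset. The traces of $\A_\delta$ are thus the projections of the traces of $\A'$ satisfying $\gamma^\delta$. So $\A_\delta\models\varphi^{-\delta}$ iff $\A'\models(\neg\gamma\vee\varphi)^{-\delta}$, and Theorem~\ref{thm:main} applies. Hardness is the case in which nothing is marked.\qed

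\head{Proof of Corollary~\ref{cor:signals}.}
Let $\psi=\neg\varphi$. For $y\in\reals^n$, let $Z_\delta(y)$ be the set of value atoms of $\psi$ whose polynomial is at most $\delta$ at $y$. Let $O$ be a label and $Z$ a set of atoms. If for every $\delta>0$ some $y\in O$ has $Z\subseteq Z_\delta(y)$, then by compactness some $y'\in O$ has $Z\subseteq Z_0(y')$. There are finitely many pairs $(O,Z)$. So for all small $\delta$, each $Z_\delta(y)$ with $y\in O$ is contained in some $Z_0(y')$ with $y'\in O$.

Let $\psi'$ be $\psi$ with its value atoms read as propositions; these occur only positively. Let $\A'$ simulate $\A$ and, while the label is $O$, output any of the sets $Z_0(y)$, $y\in O$, switching among them freely. If a trace $\pi$ of $\A$ satisfies $\psi^\delta$, then $t\mapsto Z_\delta(\pi(t))$ is finitely variable and satisfies $(\psi')^\delta$. For small $\delta$, enlarging its values gives a trace of $\A'$, which satisfies $(\psi')^\delta$ by monotonicity. Conversely, a trace of $\A'$ satisfying $(\psi')^\delta$, with $\delta>0$, comes from a piecewise constant trace of $\A$ satisfying $\psi^\delta$. So~\eqref{eq:limit} holds for $\A$ and $\psi$ iff it holds for $\A'$ and $\psi'$.

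Whether a set has the form $Z_0(y)$ with $y\in O$ is a question in the existential theory of the reals, which is in PSPACE~\cite{Canny}. The automaton $\A'$ has exponentially many locations and transitions, but the same clocks and constants as $\A$. For TPTL, our procedure uses space polynomial in the number of locations and transitions, so it stays in EXPSPACE.\qed

\end{document}
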